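# Projected Exponential Fitting without Frequency Separation: Upper and Lower Bounds on Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large exponential fitting problem can be made cheaper by projecting its $n$ measurements onto a small subspace, chosen according to the cells of a fixed partition that contain the current frequencies. Hokanson bounded the resulting error in the Gauss–Newton step, and expressed the loss of statistical efficiency, through the angles between this subspace and the range of the Jacobian. His partition controls these angles only for a single exponential. Here we control them for any number $p$ of nongrowing exponentials, however close their frequencies. For $k\ge3$ and $n\ge kp$, we construct a partition into at most $N$ cells and confluent Vandermonde subspaces of dimension $kp$ for which the sine of the largest angle is at most $(Cn/(kN))^{(k-1)/2}$. When $n\ge 4kp$ and $kN\ge n$, we prove a worst-case lower bound of the same form for every family of equally many subspaces of this dimension, whatever their structure. The two bounds differ only in the absolute constant, which we have not optimized. It follows that, with $n$ cells, the least dimension guaranteeing linearized D-efficiency $1-\delta>1/2$ is $(1+o(1))\,p\log(p/\delta)/\log\log(p/\delta)$ as $p/\delta\to\infty$ with $n\ge p\log(p/\delta)$.

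## 1. Introduction

When a model with few parameters is fitted to a long record, most of the work goes into handling the record. Hokanson [9] proposed reducing this work by replacing the nonlinear least squares problem with a projected one:

$$
\min_{\boldsymbol\theta\in\mathbb C^q}\|\mathbf f(\boldsymbol\theta)-\mathbf y\|\quad\text{(full)},\qquad
\min_{\boldsymbol\theta\in\mathbb C^q}\|\mathbf P_{\mathcal W}[\mathbf f(\boldsymbol\theta)-\mathbf y]\|\quad\text{(projected)}.
$$

Here $\mathbf y\in\mathbb C^n$, $\|\cdot\|$ is the 2-norm, and $\mathbf P_{\mathcal W}$ is the orthogonal projector onto a subspace $\mathcal W$ that is updated during the optimization. His analysis reduces both the accuracy of the steps and the precision of the estimates to the angles between $\mathcal W$ and the range of the Jacobian. These results become guarantees only when the angles are known to be small.

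The application in [9], and our subject, is the *exponential fitting problem*

$$
\mathbf f([\boldsymbol\omega,\mathbf a])=\sum_{j=1}^p a_j\mathbf v(\lambda_j),\qquad \lambda_j=e^{\omega_j},\qquad \mathbf v(z)=[1,z,\dots,z^{n-1}]^{\mathsf T},\qquad q=2p .
$$

We let $\Omega_p$ be the set of $\boldsymbol\omega\in\mathbb C^p$ for which $\operatorname{Re}\omega_j\le0$ and the *nodes* $\lambda_j$ are distinct. No lower bound on their distance is assumed. For nonzero amplitudes and $n\ge2p$, the range of the Jacobian is the $2p$-dimensional space

$$
\mathcal J(\boldsymbol\omega)=\operatorname{span}\{\mathbf v(\lambda_j),\mathbf v'(\lambda_j):1\le j\le p\}.
$$

Each new basis vector of $\mathcal W$ requires a pass through the data, so the subspace should stay fixed while the frequencies move a little. For this reason [9, §5] divides the frequency domain into $O(n)$ boxes and takes four vectors for each frequency, one at each corner of its box. The boxes are computed so that one exponential is estimated with 95% efficiency. For several exponentials only a necessary condition is established, and it is not sufficient. Three frequencies in one box, for example, select four vectors for a Jacobian of rank six.

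We determine how accurate a scheme of this kind can be. Section 2 gives the exact worst-case error of a projected step and states our main theorem. With $N$ cells and $k\ge3$ vectors per exponential, the best attainable bound on the sine of the largest angle lies between

$$
\Big(\frac{c\,n}{kN}\Big)^{(k-1)/2}\qquad\text{and}\qquad\Big(\frac{C\,n}{kN}\Big)^{(k-1)/2},
$$

provided $n\ge4kp$ and $kN\ge n$. Neither bound involves $p$ or the separation of the nodes. The upper bound is proved in section 3 using derivatives of Vandermonde vectors, and the lower bound is proved in section 4 for arbitrary subspaces. Section 5 derives the optimal dimension and a deterministic bound for the nonlinear fit. These results address three questions in [9, §8], concerning the choice of interpolation points, the use of derivatives, and deterministic error bounds.

Approximating exponentials by their neighbors on a grid has many precedents. Nonuniform fast Fourier transforms use Taylor expansions [1] or low-rank expansions with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ terms [14]. Kunis and Melzer [11] and Moroz [12] treat nodes throughout the disk, and the dyadic rings we use resemble those of [9, 12]. These methods approximate each column of a Vandermonde matrix separately. Converting such an estimate into an angle costs a condition number, which is unbounded on $\Omega_p$. Batenkov, Diederichs, Goldman, and Yomdin [2] estimate angles between subspaces belonging to separated clusters. In the $\mathcal H_2$ setting, Hokanson and Magruder [10] show that suitable interpolation points make the angle arbitrarily small.

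The closest separation-free estimates concern undamped sums on an interval. Improving on Chen, Kane, Price, and Song [7], Cai, Chen, Shao, and Wang showed that moving one frequency by $\Delta$ costs relative error $O(\Delta)$ [5, Lemma 3.1], [6, Lemma 1.8]. Moving all $p$ frequencies in turn gives a first-order bound that grows with $p$. They also construct a fixed basis in which such sums are approximately sparse [6, Lemma 1.5], with a sparsity bound polynomial in the reciprocal of the accuracy. Our estimate has arbitrarily high order, does not grow with $p$, allows damping, and holds on the whole tangent space. Our lower bound is a statement about approximation by a finite library of subspaces, in the sense of Temlyakov [16] and Bonito et al. [4].

## 2. An optimization and statistical perspective

This section recalls the two measures of accuracy used in [9], sharpens the bound for the first, and states the main theorem for both. Let $\mathcal J$ have dimension $q$ and orthonormal basis $\mathbf Y$. The angles $0\le\phi_1\le\dots\le\phi_q\le\pi/2$ between $\mathcal W$ and $\mathcal J$ are defined by letting $\cos^2\phi_i$ be the eigenvalues of $\mathbf Y^*\mathbf P_{\mathcal W}\mathbf Y$; cf. [3]. With $\mathbf P^\perp=\mathbf I-\mathbf P$,

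$$
\sin\phi_q=\|\mathbf P_{\mathcal W}^\perp\mathbf P_{\mathcal J}\|,\qquad \sum_{i=1}^q\sin^2\phi_i=\|\mathbf P_{\mathcal W}^\perp\mathbf P_{\mathcal J}\|_F^2 .
$$

### 2.1. Accuracy of steps

Given a Jacobian $\mathbf J$ with range $\mathcal J$ and a residual $\mathbf r=\mathbf f(\boldsymbol\theta)-\mathbf y$, the full and projected Gauss–Newton steps are $\mathbf s=-\mathbf J^+\mathbf r$ and $\mathbf s_{\mathcal W}=-(\mathbf P_{\mathcal W}\mathbf J)^+\mathbf P_{\mathcal W}\mathbf r$. Theorem 2.1 of [9] states that

$$
\|\mathbf s-\mathbf s_{\mathcal W}\|\le\|\mathbf J^+\|\,\|\mathbf r\|\,(\sin\phi_q+\tan^2\phi_q).\tag{2.1}
$$

A standard computation with oblique projectors (see [15]) gives the sharp form.

**Lemma 2.1.** *If $\mathbf J$ has full column rank and $\phi_q<\pi/2$, then*

$$
\|\mathbf J(\mathbf s-\mathbf s_{\mathcal W})\|\le\tan\phi_q\,\|\mathbf P_{\mathcal J}^\perp\mathbf r\| .
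$$

*If $n>q$, equality holds for some nonzero $\mathbf r\perp\mathcal J$.*

*Proof.* Put $\mathbf G=\mathbf Y^*\mathbf P_{\mathcal W}\mathbf Y$. Then $\mathbf{Js}=-\mathbf Y\mathbf Y^*\mathbf r$ and $\mathbf J\mathbf s_{\mathcal W}=-\mathbf Y\mathbf G^{-1}\mathbf Y^*\mathbf P_{\mathcal W}\mathbf r$. Their difference is $\mathbf{YXr}$, where $\mathbf X=\mathbf G^{-1}\mathbf Y^*\mathbf P_{\mathcal W}\mathbf P_{\mathcal J}^\perp$. The matrix $\mathbf X\mathbf X^*=\mathbf G^{-1}(\mathbf G-\mathbf G^2)\mathbf G^{-1}=\mathbf G^{-1}-\mathbf I$ has eigenvalues $\tan^2\phi_i$. ∎

This implies (2.1), since $\tan\phi-\sin\phi=\tan\phi\,(1-\cos\phi)\le\tan^2\phi$.

### 2.2. Efficiency

Under white Gaussian noise, the *linearized D-efficiency* is the ratio of the determinants of the linearized covariances of the full and projected estimates. By [9, Theorem 3.1] it equals

$$
\eta(\mathcal W,\mathcal J)=\frac{\det(\mathbf J^*\mathbf P_{\mathcal W}\mathbf J)}{\det(\mathbf J^*\mathbf J)}=\prod_{i=1}^q\cos^2\phi_i .
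$$

The ordering of the angles and the inequality of the arithmetic and geometric means give

$$
(1-\sin^2\phi_q)^q\le\eta\le\Big(1-\frac1q\sum_{i=1}^q\sin^2\phi_i\Big)^q.\tag{2.2}
$$

### 2.3. The attainable accuracy

A *rule with $N$ cells and dimension $m$* consists of a partition of the closed unit disk into at most $N$ cells, together with a subspace of dimension at most $m$ for each multiset of $p$ cells. At $\boldsymbol\omega$, the rule selects the subspace belonging to the cells of $\lambda_1,\dots,\lambda_p$. It therefore uses at most $\binom{N+p-1}{p}$ subspaces.

For a list $\boldsymbol\mu$ of complex numbers, in which repetitions are allowed, define the *confluent Vandermonde subspace*

$$
\mathcal V(\boldsymbol\mu)=\operatorname{span}\{\mathbf v^{(r)}(z): z\text{ occurs more than }r\text{ times in }\boldsymbol\mu,\ r\ge0\}.
$$

**Theorem 2.2 (Main theorem).** *There are absolute constants $0<c<1/2$ and $C>1$ with the following property. Let $n,p,k,N$ be positive integers with $k\ge3$ and $n\ge kp$, and put*

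$$
\varepsilon_+=\Big(\frac{C\,n}{kN}\Big)^{(k-1)/2},\qquad \varepsilon_-=\Big(\frac{c\,n}{kN}\Big)^{(k-1)/2}.
$$

*(a) There is a map $\lambda\mapsto z(\lambda)$ from the closed unit disk to at most $N$ of its points, depending only on $n,k,N$, such that the following holds. For any $\boldsymbol\omega\in\Omega_p$, let $\boldsymbol\mu$ consist of $k$ copies of the list $z(\lambda_1),\dots,z(\lambda_p)$. Then the largest angle between $\mathcal W=\mathcal V(\boldsymbol\mu)$ and $\mathcal J=\mathcal J(\boldsymbol\omega)$ satisfies $\sin\phi_q\le\varepsilon_+$. If $\varepsilon_+<1$, then for all nonzero amplitudes and all data,*

$$
\|\mathbf J(\mathbf s-\mathbf s_{\mathcal W})\|\le\frac{\varepsilon_+}{\sqrt{1-\varepsilon_+^2}}\,\|\mathbf P_{\mathcal J}^\perp\mathbf r\|,\qquad \eta(\mathcal W,\mathcal J)\ge(1-\varepsilon_+^2)^{2p}.
$$

*(b) Suppose that $n\ge4kp$ and $kN\ge n$. For every family of at most $\binom{N+p-1}{p}$ subspaces of $\mathbb C^n$, each of dimension at most $kp$, there is an $\boldsymbol\omega\in\Omega_p$ such that every member $\mathcal W$ satisfies*

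$$
\sin\phi_q>\varepsilon_-,\qquad \eta(\mathcal W,\mathcal J(\boldsymbol\omega))\le\max\{1/2,\ (1-\varepsilon_-^2)^{2p}\}.
$$

The fibers of the map in (a) are the cells of a rule of dimension $kp$, and (b) applies to every rule with these parameters. By the equality case of Lemma 2.1, part (b) also bounds the worst-case step error from below whenever the projected Jacobian has full rank.

## 3. A subspace for many exponentials

We prove Theorem 2.2(a) in three steps. First we reduce the angle to the size of a scalar rational function on a circle. Next we construct such a function whenever the interpolation points are close to the nodes. Finally we choose the cells.

### 3.1. Relating angles to rational functions

For a list $\boldsymbol\mu$, let $Q_{\boldsymbol\mu}(\zeta)=\prod_i(\zeta-\mu_i)$. The following lemma uses no basis for either subspace, which is why the separation of the nodes never enters.

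**Lemma 3.1.** *Let $R\ge1$, and let $Q_{\boldsymbol\mu}$ have no zero on $|\zeta|=R$. Suppose that the polynomial $G$ is divisible by $Q_{\boldsymbol\lambda}$, that $\deg G\le\deg Q_{\boldsymbol\mu}$, and that $|1-G/Q_{\boldsymbol\mu}|\le\gamma$ on $|\zeta|=R$. Then*

$$
\|\mathbf P^\perp_{\mathcal V(\boldsymbol\mu)}\mathbf P_{\mathcal V(\boldsymbol\lambda)}\|\le R^{n-1}\gamma .
$$

*Proof.* Identify a polynomial $g$ of degree less than $n$ with its coefficient vector $\mathbf g$. Since $\mathbf g^{\mathsf T}\mathbf v^{(r)}(z)=g^{(r)}(z)$, the functional $\mathbf g^{\mathsf T}$ vanishes on $\mathcal V(\boldsymbol\mu)$ exactly when $Q_{\boldsymbol\mu}$ divides $g$. Hence

$$
\|\mathbf P^\perp_{\mathcal V(\boldsymbol\mu)}\mathbf x\|=\max\{|\mathbf g^{\mathsf T}\mathbf x| : Q_{\boldsymbol\mu}\text{ divides }g,\ \|\mathbf g\|\le1\}.
$$

For such a $g$, the function $\tilde g=gG/Q_{\boldsymbol\mu}$ is a polynomial of degree less than $n$ that is divisible by $Q_{\boldsymbol\lambda}$. Thus $\mathbf g^{\mathsf T}\mathbf x=(\mathbf g-\tilde{\mathbf g})^{\mathsf T}\mathbf x$ for $\mathbf x\in\mathcal V(\boldsymbol\lambda)$. Let $\|\cdot\|_R$ denote the root mean square on $|\zeta|=R$. Parseval's identity gives

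$$
\|\mathbf g-\tilde{\mathbf g}\|\le\|g-\tilde g\|_R\le\gamma\|g\|_R\le\gamma R^{n-1}\|\mathbf g\|.\qquad∎
$$

When $G/Q_{\boldsymbol\mu}$ is a quotient of two linear factors and $R=1+1/n$, this is a discrete counterpart of the shifting lemma in [5, 6].

### 3.2. Moving all the nodes at once

Fix $3\le k\le n$ and set

$$
R=1+k/n,\qquad d_\ell=2^\ell k/n,\qquad \mathcal A_\ell=\{z: d_\ell\le R-|z|<2d_\ell\},\quad \ell\ge0 .
$$

The nonempty rings $\mathcal A_\ell$ partition the closed unit disk, and $R^{n-1}\le e^k$. Treating the nodes one at a time would produce $p$ error terms. The next theorem produces one term for each ring, regardless of how many nodes it contains.

**Theorem 3.2.** *Let $0<h_\ell\le1/50$. For $j=1,\dots,p$, let $z_j\in\mathcal A_{\ell(j)}$, and let the complex numbers*

$$
\lambda_{j,1},\ \lambda_{j,2},\ \mu_{j,1},\dots,\mu_{j,k}
$$

*lie within $h_{\ell(j)}d_{\ell(j)}$ of $z_j$. Then the lists $\boldsymbol\lambda=(\lambda_{j,i})$ and $\boldsymbol\mu=(\mu_{j,i})$ satisfy*

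$$
\|\mathbf P^\perp_{\mathcal V(\boldsymbol\mu)}\mathbf P_{\mathcal V(\boldsymbol\lambda)}\|\le10^5\sum_\ell(25h_\ell)^{k-1},
$$

*where the sum is over the rings containing some $z_j$.*

*Proof.* In each ring choose a maximal set of *anchors* with pairwise distances at least $d_\ell/50$. Assign each $j$ to an anchor in its ring within $d_{\ell(j)}/50$ of $z_j$.

*One anchor.* Fix an anchor $\xi\in\mathcal A_\ell$ with $s\ge1$ indices assigned to it, and write $d=d_\ell$, $h=h_\ell$. For $t\in\mathbb C$ define

$$
A_i(\zeta)=\prod_j\big(\zeta-z_j-t(\lambda_{j,i}-z_j)\big),\qquad B_i(\zeta)=\prod_j\big(\zeta-z_j-t(\mu_{j,i}-z_j)\big),
$$

with products over these $s$ indices. Put $A=A_1A_2$ and $B=B_1\cdots B_k$, and let $T$ be the remainder of $B$ on division by $A$. As $A$ is monic in $\zeta$, taking the remainder is a $\mathbb C[t]$-linear map on $\mathbb C[t,\zeta]$.

We claim that $t^{k-1}$ divides $T$. All the $A_i$ and $B_i$ agree at $t=0$, so $A_1=A_2+tF_0$ and $B_i=A_1+tF_i$ for polynomials $F_i$. Modulo $A$ we have $A_1^2\equiv tF_0A_1$, and therefore $A_1^r\equiv(tF_0)^{r-1}A_1$ for $r\ge1$. Every term in the expansion of $\prod_{i=1}^k(A_1+tF_i)$ is a multiple of $t^{k-r}A_1^r$ for some $0\le r\le k$. The claim follows.

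If $|t|\le1/(50h)$, all zeros of $A$ and $B$ lie in the disk of radius $d/25$ about $\xi$. Fix $\zeta$ with $|\zeta|=R$, so that $|\zeta-\xi|\ge d$. The diameter of this disk divided by its distance from $\zeta$ is at most $d/(12|\zeta-\xi|)\le1/12$. Lemma A.1 gives

$$
\Big|\frac{T(\zeta)}{B(\zeta)}\Big|\le\frac52\Big(\frac{d}{6|\zeta-\xi|}\Big)^{k-1},\qquad |t|\le\frac1{50h}.
$$

The quotient is holomorphic in $t$ on this disk and vanishes to order at least $k-1$ at $t=0$. Let $T_\xi$ and $B_\xi$ be the polynomials at $t=1$. By the Schwarz lemma and $k\ge3$,

$$
\Big|\frac{T_\xi(\zeta)}{B_\xi(\zeta)}\Big|\le\frac52\Big(\frac{50hd}{6|\zeta-\xi|}\Big)^{k-1}\le\frac52(9h)^{k-1}\frac{d^2}{|\zeta-\xi|^2}.\tag{3.1}
$$

*One ring.* The open disks of radius $d/100$ about the anchors of $\mathcal A_\ell$ are disjoint. A point $z$ in the disk about $\xi$ satisfies $|\zeta-z|\le1.01|\zeta-\xi|$ and $0.99d\le R-|z|\le2.01d$. For $0\le r<R$,

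$$
\int_0^{2\pi}\frac{r\,d\vartheta}{|\zeta-re^{\mathrm i\vartheta}|^2}=\frac{2\pi r}{R^2-r^2}\le\frac{\pi}{R-r}.
$$

Integrating $|\zeta-z|^{-2}$ over the disks therefore yields

$$
\sum_{\xi}\frac{d^2}{|\zeta-\xi|^2}\le101^2\log\frac{2.01}{0.99}<7300,\tag{3.2}
$$

where the sum is over the anchors of $\mathcal A_\ell$.

*All rings.* Put $G=\prod_\xi(B_\xi-T_\xi)$, the product being over the anchors in use. This polynomial is divisible by $Q_{\boldsymbol\lambda}$ and has the same degree as $Q_{\boldsymbol\mu}=\prod_\xi B_\xi$. By (3.1) and (3.2), on $|\zeta|=R$,

$$
|1-G/Q_{\boldsymbol\mu}|\le e^S-1,\qquad S=18250\sum_\ell(9h_\ell)^{k-1}.
$$

If $S\le1$, Lemma 3.1 bounds the norm in the theorem by $2e^kS$. The same bound is trivial if $S>1$. Since $9e<25$ and $36500e<10^5$, the proof is complete. ∎

The theorem also applies to the four corners of sufficiently small boxes. In that case a corner selected several times must contribute the corresponding derivatives.

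### 3.3. Building the cells

The error is a sum over the rings, while most cells lie in the outermost rings. We can therefore make the error summable by refining the inner rings, at the cost of a constant factor in the number of cells.

*Proof of Theorem 2.2(a).* Take $C=1.5\cdot10^{10}$ and $h^2=120n/(kN)$. If $h>1/50$, then $\varepsilon_+>1$ and a constant map suffices. Otherwise put $h_\ell=h/(\ell+1)$. Choose a maximal subset $Z_\ell\subset\mathcal A_\ell$ with pairwise distances at least $h_\ell d_\ell$. For $\lambda\in\mathcal A_\ell$, let $z(\lambda)$ be a nearest point of $Z_\ell$, so that $|\lambda-z(\lambda)|\le h_\ell d_\ell$.

A nonempty ring has $d_\ell\le R\le2$. The disjoint open disks of radius $h_\ell d_\ell/2$ about the points of $Z_\ell$ thus lie in an annulus or disk of radial width at most $1.02d_\ell$ and outer radius at most $1.02$. Comparing areas gives $|Z_\ell|\le10/(h_\ell^2d_\ell)$. Hence

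$$
\sum_\ell|Z_\ell|\le\frac{10n}{kh^2}\sum_{\ell\ge0}\frac{(\ell+1)^2}{2^\ell}=\frac{120n}{kh^2}=N.
$$

Apply Theorem 3.2 with $\lambda_{j,1}=\lambda_{j,2}=\lambda_j$ and $\mu_{j,i}=z_j=z(\lambda_j)$. Its bound is at most

$$
10^5(25h)^{k-1}\sum_{\ell\ge0}\frac1{(\ell+1)^2}\le2\cdot10^5\Big(\frac{75000\,n}{kN}\Big)^{(k-1)/2}\le\varepsilon_+.\tag{3.3}
$$

The remaining assertions follow from Lemma 2.1 and (2.2). ∎

## 4. A lower bound for arbitrary subspaces

To prove Theorem 2.2(b), we choose $\boldsymbol\omega$ at random and show that any one subspace is unlikely to be accurate. The main step is a count of dimensions: a subspace that is accurate on a large part of a small patch of frequencies must spend many dimensions on that patch. Throughout, $k\ge3$ and $n\ge4kp$.

### 4.1. Random frequencies

Put $M=\lfloor n/(4k)\rfloor$, so that $M\ge p$ and $M\ge n/(8k)$. For $0\le j<M$ and $|w|<1$, parameterize *patch* $j$ by

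$$
\omega_j(w)=\frac1M\Big(2\pi\mathrm i j+\log\frac{1+w}2\Big),\qquad \mathbf u_j(w)=M^{-1/2}\,\mathbf v(e^{\omega_j(w)}),
$$

using the principal logarithm. These frequencies have negative real part, and different patches give different nodes.

Let $\Delta$ be the closed disk of radius $\rho=2^{-14}$ about the origin. Choose a uniformly random set $I$ of $p$ patches and independent uniform points $w_j\in\Delta$. The random frequency vector is $\boldsymbol\omega=(\omega_j(w_j))_{j\in I}\in\Omega_p$.

We need two lemmas, both proved in Appendix B. Square brackets denote divided differences.

**Lemma 4.1.** *(a) For any $w_0,\dots,w_{M-1}\in\Delta$, the matrices with columns $\mathbf u_j(w_j)$ and $\mathbf u_j'(w_j)$ have norms at most $4$ and $16$, respectively. Moreover $\|\mathbf u_j(w_j)\|\ge1/4$.*

*(b) For each $j$ in a set of patches, take an integer $2\le t_j\le2k$ and distinct points $w_{j,0},\dots,w_{j,t_j-2}\in\Delta$. Define*

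$$
\mathbf x_{j,0}=\mathbf u_j(w_{j,0}),\qquad \mathbf x_{j,i}=\mathbf u_j'[w_{j,0},\dots,w_{j,i-1}],\quad 1\le i<t_j .
$$

*The matrix $\mathbf X$ with all these columns satisfies $\|\mathbf{Xb}\|\ge2^{-15k}\|\mathbf b\|$ for every $\mathbf b$.*

**Lemma 4.2.** *Let $S\subset\mathbb C$ be compact with area $\pi r^2>0$, and let $\mathbf g:S\to\mathbb C^n$ satisfy $\|\mathbf g\|\le\gamma$. There are distinct $w_0,w_1,\ldots\in S$ such that $\|\mathbf g[w_0,\dots,w_l]\|\le\gamma(2/r)^l$ for all $l\ge0$.*

### 4.2. The frequencies covered by one subspace

Fix $0<H\le1/e$ and put $\varepsilon=(2^{-74}H)^{k-1}$. Say that $\mathcal W$ *covers* $\boldsymbol\omega$ if its angles with $\mathcal J(\boldsymbol\omega)$ satisfy

$$
\sin^2\phi_q\le1/2\qquad\text{and}\qquad\sum_{i=1}^q\sin^2\phi_i\le2p\varepsilon^2 .
$$

**Theorem 4.3.** *A fixed subspace $\mathcal W$ of dimension at most $kp$ covers the random vector $\boldsymbol\omega$ with probability at most $(e^{190}H^2)^p\big/\binom Mp$.*

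*Proof.* *Step 1: separating the patches.* Define

$$
E_j(w)=\|\mathbf P_{\mathcal W}^\perp\mathbf u_j(w)\|^2+\|\mathbf P_{\mathcal W}^\perp\mathbf u_j'(w)\|^2,\qquad \sigma^2=544\,\varepsilon^2,
$$

and let $\psi_j\in(0,1]$ be the mean of $\exp(-E_j/\sigma^2)$ over $\Delta$. Call patch $j$ *active* if $\|\mathbf P_{\mathcal W}\mathbf u_j(w)\|^2\ge1/32$ for some $w\in\Delta$. Select such a point in each active patch. By Lemma 4.1(a), the corresponding squared norms sum to at most $16\dim\mathcal W$. There are therefore at most $512kp$ active patches.

Suppose that $\mathcal W$ covers $\boldsymbol\omega$. The vectors $\mathbf u_j(w_j)$ and $\mathbf u_j'(w_j)$, $j\in I$, lie in $\mathcal J(\boldsymbol\omega)$ and form a matrix of squared norm at most $4^2+16^2=272$. Hence $\sum_{j\in I}E_j(w_j)\le p\sigma^2$. Every $j\in I$ is active, because $\cos^2\phi_q\ge1/2$ and $\|\mathbf u_j(w_j)\|^2\ge1/16$. Markov's inequality now gives, for any $x>0$,

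$$
\binom Mp\Pr(\mathcal W\text{ covers }\boldsymbol\omega)\le e^p\sum_{\substack{|I|=p\\ I\text{ active}}}\prod_{j\in I}\psi_j\le e^px^{-p}\prod_{j\text{ active}}(1+x\psi_j).\tag{4.1}
$$

*Step 2: counting dimensions.* Put $\beta=\log(H^{-2})$, so that $\beta\ge2$ and $\beta H\le1$. Define

$$
\nu_j=\max\Big\{\frac12,\frac{\log(1/\psi_j)}\beta\Big\},\qquad \kappa_j=1+\frac{k-1}{\nu_j}.
$$

Let $I_0$ be the set of active patches with $\nu_j\le3k$. We claim that

$$
\sum_{j\in I_0}\kappa_j\le\frac{kp}{1-H}.\tag{4.2}
$$

Fix $j\in I_0$. Put $t_j=\lceil\kappa_j\rceil$ and $\gamma_j=t_j-\kappa_j$. Then $2\le t_j\le2k-1$ and $0\le\gamma_j<1$. Let $F(\tau)$ be the fraction of the area of $\Delta$ on which $E_j\le\tau\sigma^2$. Since $\psi_j=\int_0^\infty F(\tau)e^{-\tau}d\tau$, there is a $\tau\ge0$ with

$$
F(\tau)\ge\tfrac12\psi_je^{\tau/2}\ge\tfrac12H^{2\nu_j}e^{\tau/2}.
$$

As $F\le1$, this $\tau$ satisfies $\tau\le2\log2+2\beta\nu_j\le7k\beta$.

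Apply Lemma 4.2 to $\mathbf P_{\mathcal W}^\perp\mathbf u_j'$ on the set $\{w\in\Delta:E_j(w)\le\tau\sigma^2\}$, for which $2/r\le2^{16}H^{-\nu_j}e^{-\tau/4}$. Use the resulting points to form the vectors $\mathbf x_{j,i}$ of Lemma 4.1(b). For $2\le i<t_j$ we have

$$
1\le i-1\le t_j-2=\frac{k-1}{\nu_j}-(1-\gamma_j).
$$

Using $\sqrt\tau e^{-\tau/4}\le1$ and $\nu_j\ge1/2$, we obtain

$$
\|\mathbf P_{\mathcal W}^\perp\mathbf x_{j,i}\|\le\sigma\sqrt\tau\,\big(2^{16}H^{-\nu_j}e^{-\tau/4}\big)^{i-1}\le 2^{32k}\,\frac{\sigma}{H^{k-1}}\,H^{(1-\gamma_j)/2}.
$$

The final bound also holds for $i=0,1$. In those cases the norm is at most $\sigma\sqrt\tau$, and $H^{k-1}\sqrt\tau\le H\sqrt{7k\beta}\le\sqrt{7kH}$. Squaring and summing gives

$$
\sum_{i<t_j}\|\mathbf P_{\mathcal W}^\perp\mathbf x_{j,i}\|^2\le1088k\cdot2^{64k-148(k-1)}H^{1-\gamma_j}\le2^{-30k}(\gamma_j+H).\tag{4.3}
$$

Here we used $1088k\le2^{4k}$ and $148(k-1)\ge98k$ for $k\ge3$, together with $H^{1-\gamma_j}\le\gamma_j+(1-\gamma_j)H$.

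Now let $\mathbf X$ contain these vectors for all $j\in I_0$. By Lemma 4.1(b), $\mathbf Y=\mathbf X(\mathbf X^*\mathbf X)^{-1/2}$ is defined and has $\sum_{I_0}t_j$ orthonormal columns. That lemma and (4.3) give

$$
\sum_{j\in I_0}t_j-kp\le\|\mathbf P_{\mathcal W}^\perp\mathbf Y\|_F^2\le2^{30k}\|\mathbf P_{\mathcal W}^\perp\mathbf X\|_F^2\le\sum_{j\in I_0}(\gamma_j+H).
$$

Since $t_j-\gamma_j=\kappa_j\ge1$, this proves (4.2).

*Step 3: bounding the product.* Put $\theta=1/(k-1)$ and $x=e^{\beta(2+\theta)}$. Note that $\theta\kappa_j=\theta+1/\nu_j$. We always have $\psi_j\le e^{\beta(1/\nu_j-2)}$. For $\nu_j=1/2$ this says $\psi_j\le1$, and otherwise it follows from $\psi_j=e^{-\beta\nu_j}$ and $\nu_j+1/\nu_j\ge2$. Thus $x\psi_j\le e^{\beta\theta\kappa_j}$.

If $\nu_j\le6$, then $\theta\kappa_j\ge1/6$, and so

$$
\log(1+x\psi_j)\le\log2+\beta\theta\kappa_j\le(\beta+6)\theta\kappa_j .
$$

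If $\nu_j>6$, then

$$
\log(1+x\psi_j)\le e^{\beta(3-\nu_j)}\le e^{-\nu_j}\le1/\nu_j\le\theta\kappa_j .
$$

In particular, each of the at most $512kp$ active patches outside $I_0$ contributes at most $1/(3k)$. By (4.2),

$$
\sum_{j\text{ active}}\log(1+x\psi_j)\le\frac{\beta+6}{1-H}\,\theta kp+171p\le\beta(1+\theta)p+189p,
$$

where we used $(\beta+6)/(1-H)\le\beta+12$ and $\theta k=1+\theta\le3/2$. The right side of (4.1) is therefore at most $e^{190p-\beta p}=(e^{190}H^2)^p$. ∎

### 4.3. Families of subspaces

*Proof of Theorem 2.2(b).* Take $H^2=e^{-194}n/(kN)$, which is admissible because $kN\ge n$. Then $\varepsilon=\varepsilon_-$ with $c=2^{-148}e^{-194}$. As $N\ge p$,

$$
\binom{N+p-1}p\le\Big(\frac{2eN}p\Big)^p,\qquad\binom Mp\ge\Big(\frac n{8kp}\Big)^p.
$$

By Theorem 4.3, the probability that some member of the family covers $\boldsymbol\omega$ is at most $(16e^{-3})^p<1$. Choose an $\boldsymbol\omega$ that no member covers. Each member then has either $\sin^2\phi_q>1/2$ or $\sum_i\sin^2\phi_i>2p\varepsilon_-^2$. In both cases $\sin\phi_q>\varepsilon_-$. In the first case $\eta<1/2$, and in the second (2.2) gives $\eta\le(1-\varepsilon_-^2)^{2p}$. ∎

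## 5. Consequences for projected exponential fitting

We now convert the main theorem into the dimension and the number of cells needed for a prescribed accuracy. We then bound the error of the nonlinear fit and comment on computation.

### 5.1. Dimension and number of cells

**Corollary 5.1.** *Consider rules that meet the stated requirement at every $\boldsymbol\omega\in\Omega_p$, and let $0<\delta<1/2$.*

*(a) Put $\Lambda=\log(1/\varepsilon)$. The least dimension of a rule with $n$ cells and $\sin\phi_q\le\varepsilon$ is $(2+o(1))\,p\Lambda/\log\Lambda$ as $\Lambda\to\infty$, uniformly for $n\ge p\Lambda$.*

*(b) Put $\Lambda=\log(p/\delta)$. The least dimension of a rule with $n$ cells and $\eta\ge1-\delta$ is $(1+o(1))\,p\Lambda/\log\Lambda$ as $\Lambda\to\infty$, uniformly for $n\ge p\Lambda$.*

*(c) Fix $k\ge3$. For $n\ge4kp$ and sufficiently large $p/\delta$, the least number of cells of a rule with dimension $kp$ and $\eta\ge1-\delta$ is $\Theta\big(n\,(p/\delta)^{1/(k-1)}\big)$.*

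*Proof.* We first record two consequences of Theorem 2.2. Efficiency $1-\delta$ is attained if $2p\varepsilon_+^2\le\delta$. Under the hypotheses of part (b) of that theorem, it is unattainable if $p\varepsilon_-^2\ge\delta$, because then $(1-\varepsilon_-^2)^{2p}\le e^{-2\delta}<1-\delta$.

For (a) and (b), take $N=n$ and $k=\lceil\alpha\Lambda/\log\Lambda\rceil$ with $\alpha>0$ fixed. For large $\Lambda$ we have $k\ge3$ and $n\ge4kp$. Both $\varepsilon_+$ and $\varepsilon_-$ equal $\exp(-(\alpha/2+o(1))\Lambda)$. The requirement in (a) is thus attainable for $\alpha>2$ and unattainable for $\alpha<2$. In (b) the threshold is $\alpha=1$.

For (c), the choice $N=\lceil C(n/k)(2p/\delta)^{1/(k-1)}\rceil$ suffices. The choice $N=\lfloor c(n/k)(p/\delta)^{1/(k-1)}\rfloor$ satisfies $kN\ge n$ for large $p/\delta$, and does not suffice. ∎

In particular, with $n\ge16p$ and $p$ large, 95% efficiency with four vectors per exponential requires $\Theta(np^{1/3})$ cells. No rule of dimension $4p$ with $O(n)$ boxes can extend the single-exponential guarantee of [9] to all $p$. In contrast, three vectors per exponential and $O(n)$ cells keep the factor $\tan\phi_q$ in the step error below any fixed tolerance for all $p\le n/3$.

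### 5.2. A deterministic bound for the nonlinear fit

Theorem 3.2 allows two different nodes near each $z_j$. It therefore controls differences of models as well as tangent vectors, which gives a bound without linearization.

**Theorem 5.2.** *In the setting of Theorem 2.2(a), with the map constructed in section 3.3, suppose that $\varepsilon_+<1$. Fix points $z_1,\dots,z_p$ in the range of this map, and let $\mathcal W$ be the corresponding subspace. Let $\mathcal M$ be the set of vectors $\sum_ja_j\mathbf v(\lambda_j)$ with $z(\lambda_j)=z_j$ for every $j$. For any $\mathbf y\in\mathbb C^n$ and $\mathbf x,\hat{\mathbf x}\in\mathcal M$,*

$$
\|\mathbf P_{\mathcal W}(\hat{\mathbf x}-\mathbf y)\|\le\|\mathbf P_{\mathcal W}(\mathbf x-\mathbf y)\|\quad\Longrightarrow\quad\|\hat{\mathbf x}-\mathbf y\|\le\frac{1+\varepsilon_+}{1-\varepsilon_+}\,\|\mathbf x-\mathbf y\| .
$$

*Proof.* Apply Theorem 3.2 to the nodes of $\mathbf x$ and $\hat{\mathbf x}$. By (3.3), $\|\mathbf P_{\mathcal W}^\perp(\hat{\mathbf x}-\mathbf x)\|\le\varepsilon_+\|\hat{\mathbf x}-\mathbf x\|$. With $\hat r=\|\hat{\mathbf x}-\mathbf y\|$ and $r=\|\mathbf x-\mathbf y\|$,

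$$
\hat r^2-r^2\le\|\mathbf P_{\mathcal W}^\perp(\hat{\mathbf x}-\mathbf y)\|^2-\|\mathbf P_{\mathcal W}^\perp(\mathbf x-\mathbf y)\|^2\le\varepsilon_+\|\hat{\mathbf x}-\mathbf x\|(\hat r+r)\le\varepsilon_+(\hat r+r)^2 .
$$

Hence $\hat r-r\le\varepsilon_+(\hat r+r)$. ∎

A minimizer of the projected problem over the selected cells is thus nearly optimal for the full problem over those cells, whatever the noise.

### 5.3. Computation

For $z\ne0$, the span of $\mathbf v(z),\dots,\mathbf v^{(m-1)}(z)$ is that of the vectors $[j^rz^j]_{j=0}^{n-1}$, $0\le r<m$. For $z=0$ it is spanned by coordinate vectors. The Gram matrix of $\mathcal W$ and its inner products with the model and Jacobian can therefore be evaluated by the generalized geometric sum formula [9, Appendix B]. Only the inner products with $\mathbf y$ require a pass through the data.

For moderate $p$, Lemma 3.1 also gives a computable bound without large constants. With $\delta_j=\lambda_j-z_j$, the polynomial

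$$
(\zeta-z_j)^k-k\delta_j^{k-1}(\zeta-z_j)+(k-1)\delta_j^k
$$

is divisible by $(\zeta-\lambda_j)^2$. Take $G$ to be the product of these polynomials. For any points $z_j$ in the closed unit disk, each repeated $k$ times in $\boldsymbol\mu$, and any $R>1$, we obtain

$$
\sin\phi_q\le R^{n-1}\Big[\prod_{j=1}^p\big(1+k\beta_j^{k-1}+(k-1)\beta_j^k\big)-1\Big],\qquad\beta_j=\frac{|\delta_j|}{R-|z_j|}.
$$

## 6. Discussion

We have shown that confluent Vandermonde subspaces attached to a fixed partition give accurate steps and efficient estimates for nongrowing exponentials without any separation. In the range of Theorem 2.2(b), they match the worst-case angle of every other rule of the same dimension once their number of cells is multiplied by an absolute constant.

Several matters remain open. Our values of $c$ and $C$ are far apart and should not be used to size a practical partition. The results concern exact arithmetic, and a stable way to orthogonalize bases of high multiplicity is still needed. Finally, Theorem 5.2 compares fits within the selected cells and does not say how to find the cells containing a global minimizer.

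## Appendix A. A polynomial remainder bound

The estimate used in section 3.2 is uniform in the size $s$ of a cluster.

**Lemma A.1.** *Let $k\ge3$ and $s\ge1$. Let $A$ and $B$ be monic of degrees $2s$ and $ks$, with all zeros in a closed disk of diameter $\delta$, and let $T$ be the remainder of $B$ on division by $A$. If $\zeta$ is at distance $D$ from the disk and $\beta=\delta/D\le1/10$, then*

$$
|T(\zeta)|\le\tfrac52(2\beta)^{k-1}|B(\zeta)| .
$$

*Proof.* Put $m=ks$, and let $\lambda_0,\dots,\lambda_{2s-1}$ be the zeros of $A$. The remainder is the Hermite interpolant

$$
T(\zeta)=\sum_{i=0}^{2s-1}B[\lambda_0,\dots,\lambda_i]\prod_{l<i}(\zeta-\lambda_l).
$$

By the Hermite–Genocchi formula [8], a divided difference of order $i$ is bounded by the maximum of $|B^{(i)}|/i!$ on the convex hull of its points. This maximum is at most $\binom mi\delta^{m-i}$. Since $|\zeta-\lambda_l|\le D+\delta$ and $|B(\zeta)|\ge D^m$,

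$$
\Big|\frac{T(\zeta)}{B(\zeta)}\Big|\le\sum_{i=0}^{2s-1}\binom mi\beta^{m-i}(1+\beta)^i\le2^m\beta^{m-2s+1}(1+\beta)^{2s}=\beta\big[4(1+\beta)^2(2\beta)^{k-2}\big]^s .
$$

The bracket is at most $5(2\beta)^{k-2}\le1$, so its $s$th power is also at most $5(2\beta)^{k-2}$. ∎

## Appendix B. Divided difference bounds

Here we prove the two lemmas of section 4.1.

*Proof of Lemma 4.1.* Let $\mathbf U(w)=\sum_{l\ge0}\mathbf U_lw^l$ be the matrix with columns $\mathbf u_j(w)$. Write a row index as $a+Mb$ with $0\le a<M$. For $\mathbf c\in\mathbb C^M$,

$$
[\mathbf U(w)\mathbf c]_{a+Mb}=\Big(\frac{1+w}2\Big)^{b+a/M}\hat c_a,\qquad\hat c_a=M^{-1/2}\sum_jc_je^{2\pi\mathrm i ja/M},\tag{B.1}
$$

and the map $\mathbf c\mapsto\hat{\mathbf c}$ is unitary. For $|w|\le1/2$ this gives $\|\mathbf U(w)\|^2\le\sum_b(3/4)^{2b}<4$. By Cauchy's estimate, $\|\mathbf U_l\|\le2^{l+1}$.

*(a)* The two matrices are $\sum_l\mathbf U_l\operatorname{diag}(w_j^l)$ and $\sum_l\mathbf U_l\operatorname{diag}(lw_j^{l-1})$. As $\rho\le1/4$, their norms are at most $\sum_l2^{l+1}4^{-l}=4$ and $\sum_ll\,2^{l+1}4^{1-l}=16$. Each of the first $M$ entries of $\mathbf u_j(w_j)$ has modulus at least $M^{-1/2}/4$, which gives the last assertion.

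*(b)* Put $L=4k$, so that $LM\le n$. We first show that

$$
\Big\|\sum_{l<L}\mathbf U_l\mathbf c_l\Big\|\ge8^{-L}\Big(\sum_{l<L}\|\mathbf c_l\|^2\Big)^{1/2}\tag{B.2}
$$

for all $\mathbf c_l\in\mathbb C^M$. Fix $a$ and put $\alpha=a/M\in[0,1)$. By (B.1), the entries $a+Mb$, $0\le b<L$, of the vector on the left are obtained from $(\hat c_{l,a})_{l<L}$ by the matrix with entries

$$
2^{-b-\alpha}\binom{b+\alpha}l=2^{-b-\alpha}\sum_{i<L}\binom bi\binom\alpha{l-i}.
$$

This is the product of a diagonal matrix, a Pascal matrix, and a triangular Toeplitz matrix. Their inverses have entries $2^{b+\alpha}$, $(-1)^{i-b}\binom ib$, and $\binom{-\alpha}{l-i}$, respectively. The last of these have modulus at most one. Each inverse therefore has norm at most $2^L$. Summing over $a$ proves (B.2).

Given $\mathbf b=(b_{j,i})$, define the functionals

$$
\Phi_j(g)=b_{j,0}\,g(w_{j,0})+\sum_{1\le i<t_j}b_{j,i}\,g'[w_{j,0},\dots,w_{j,i-1}],
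$$

with $\Phi_j=0$ for unused patches. Put $c_{l,j}=\Phi_j(w^l)$. Then $\mathbf{Xb}=\sum_{l\ge0}\mathbf U_l\mathbf c_l$. The polynomials

$$
g_{j,0}=1,\qquad g_{j,i}(w)=\int_{w_{j,0}}^w\prod_{r<i-1}(\xi-w_{j,r})\,d\xi\quad(1\le i<t_j)
$$

satisfy $\Phi_j(g_{j,i})=b_{j,i}$. The polynomial $g_{j,i}$ has degree $i$, and the moduli of its coefficients sum to at most $2^i$. Hence $|b_{j,i}|\le2^i\max_{l<L}|c_{l,j}|$, and so $\|\mathbf b\|^2\le2^{4k}\sum_{l<L}\|\mathbf c_l\|^2$. By (B.2),

$$
\Big\|\sum_{l<L}\mathbf U_l\mathbf c_l\Big\|\ge2^{-14k}\|\mathbf b\| .
$$

It remains to bound the tail. A divided difference of order $i-1$ of $lw^{l-1}$ at points of $\Delta$ has modulus at most $l\binom{l-1}{i-1}\rho^{l-i}$. For $l\ge L$ and $i<2k$ we have $l-i\ge l/2$. Thus $\|\mathbf c_l\|\le(1+l2^{l-1})\rho^{l/2}\|\mathbf b\|\le(4\sqrt\rho)^l\|\mathbf b\|$. Since $8\sqrt\rho=2^{-4}$,

$$
\Big\|\sum_{l\ge L}\mathbf U_l\mathbf c_l\Big\|\le2\sum_{l\ge4k}2^{-4l}\|\mathbf b\|\le4\cdot2^{-16k}\|\mathbf b\| .
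$$

Finally, $2^{-14k}-4\cdot2^{-16k}\ge2^{-15k}$ for $k\ge3$. ∎

*Proof of Lemma 4.2.* We use Leja points. Having chosen $w_0,\dots,w_{l-1}$, put $N_l(w)=\prod_{i<l}(w-w_i)$ and let $w_l$ maximize $|N_l|$ on $S$. Pólya's theorem [13] states that, for a monic polynomial $P$ of degree $l\ge1$, the set $\{|P|\le s^l\}$ has area at most $\pi s^2$. Hence $|N_l(w_l)|\ge r^l$, and in particular the points are distinct.

Put $e_l=\|\mathbf g[w_0,\dots,w_l]\|\,|N_l(w_l)|$. Newton's formula at $w_l$, together with $|N_i(w_l)|\le|N_i(w_i)|$, gives $e_l\le\gamma+\sum_{i<l}e_i$. By induction $e_l\le2^l\gamma$, and the lemma follows. ∎
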